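\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Hv}{H^{\mathrm{var}}_\epsilon}
\newcommand{\Hs}{H^{\star}_\epsilon}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\Dy}{\mathrm{Dyadic}(\epsilon)}

\title{Instance-Optimal Locally Private Thresholding Bandits\\ at Every Privacy Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of $\epsilon$-local differential privacy in thresholding bandits for every $\epsilon>0$ and arbitrary reward distributions on $[0,1]$. Earlier bounds match only for small $\epsilon$ and Bernoulli rewards, and we show that the mechanism behind them can lose a factor of order $e^\epsilon$. We replace it by a mechanism that rounds the reward on a dyadic grid centred at the threshold. With a fixed budget, we obtain a variance-dependent error exponent that is locally minimax optimal, up to constants depending only on the threshold. With fixed confidence, we give an explicit formula for the optimal sample complexity of each instance. For small error probabilities it is tight up to an absolute constant, uniformly in the privacy level, the threshold and the reward distributions. Both lower bounds allow the learner to choose its privacy mechanisms adaptively.
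\end{abstract}

\section{Introduction}

In a thresholding bandit problem, a learner samples $K$ unknown reward distributions, one draw at a time, and must decide which means lie above a level $\tau$ \citep{chen14,locatelli16}. When the rewards are personal data, such as responses to a treatment, one may require local differential privacy (LDP): each participant randomizes their reward before the learner sees it.

\citet{barbara25} introduced this private problem. They convert each reward into one randomized bit. In terms of the gaps $\Delta_i$ to the threshold, their guarantees are governed by
\[
H_\epsilon=\sum_{i=1}^K\frac{1+4\kappa}{\Delta_i^2},\qquad\text{where}\quad \kappa:=\frac{e^\epsilon}{(e^\epsilon-1)^2}.
\]
They obtain an error exponent of order $T/H_\epsilon$ with budget $T$, and sample complexity $O(H_\epsilon\log(KH_\epsilon/\delta))$ with confidence $1-\delta$. Their lower bounds concern Bernoulli rewards and leave a gap of order $e^{2\epsilon}$. They leave the low privacy regime open.

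We close this gap for general bounded rewards. It turns out that $H_\epsilon$ is not the right complexity, so both the algorithms and the lower bounds have to change.

\begin{itemize}
\item \textbf{Fixed budget setting.} Let $\sigma_i^2$ be the variance of arm $i$. An anytime algorithm with a single fixed mechanism attains an error exponent of order $T/\Hv$, where
\[
\Hv=\sum_{i=1}^K\frac{\sigma_i^2+\Delta_i+\kappa}{\Delta_i^2}.
\]
This is at most $\frac54H_\epsilon$, and can be smaller by a factor of order $e^\epsilon$. We prove a matching lower bound around every instance, with constants free of $\epsilon$.

\item \textbf{Fixed confidence setting.} We attach to each arm a number $J_i$, the value of a concave maximization in two real variables, and set $\Hs=\sum_i1/J_i$. Every $\epsilon$-LDP algorithm needs $\frac1{16}\Hs\log\frac1{2.4\delta}$ samples on \emph{every} instance. Our algorithm needs an absolute constant times $\Hs\log(1/\delta)$, plus an explicit term independent of $\delta$. The gain over $H_\epsilon$ is unbounded even at $\epsilon=1$, where it can be of order $\tau^{-2}$.
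\end{itemize}

Section~\ref{sec:prelim} presents the model, the mechanism and the two complexities. Section~\ref{sec:FB} treats the fixed budget case and Section~\ref{sec:FC} the fixed confidence case, each with an algorithm followed by lower bounds. Section~\ref{sec:concl} concludes, and the appendix contains all proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Related Work}

\textbf{Pure Exploration.} \citet{locatelli16} obtained a parameter-free fixed budget algorithm by always sampling the arm whose classification is least certain. We keep this principle. Variance-aware versions are due to \citet{mukherjee17} and \citet{zhong17}, and $\Hv$ reduces to the complexity of the latter when $\kappa=0$. Without privacy, the fixed confidence cost of a bounded arm is described by the divergence $\mathcal K_{\inf}$. Our $J_i$ is a clipped and penalized version of the dual formula for $\mathcal K_{\inf}$ of \citet{honda10}. We measure evidence by the wealth of a bettor, as in \citet{ws24}.

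\textbf{Privacy in Bandits.} The closest work is \citet{barbara25}. Its Bernoulli mechanism was used for regret minimization by \citet{ren20}. For best arm identification, \citet{azize26} combine the same mechanism with a Top Two algorithm, and prove lower bounds in terms of KL divergence and squared total variation. The output of this mechanism depends on an arm only through its mean, so no algorithm built on it can exploit the shape of the rewards (Proposition~\ref{prop:fixed}).

\textbf{Private Testing.} Information contraction under LDP was developed by \citet{duchi13} and sharpened by \citet{asoodeh24}. \citet{pensia23} study large $\epsilon$ for two known distributions, and show that total variation and Hellinger distance do not determine the sample complexity. \citet{saha26} find growth-optimal private e-values among mechanisms with binary output, for hypotheses with a least favourable pair. Clipping is also central to optimal tests with a trusted curator \citep{canonne19,jacobsen26}. \citet{ws23} combine stochastic rounding, randomized response and betting to build private confidence sequences. Our mechanism follows that pattern with two other known components: unbiased rounding to powers of two \citep{horvath22} and optimized unary encoding \citep{wang17}. Our contribution is to show that this combination is optimal for unknown reward distributions, and to identify the resulting complexity.

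\subsection{Thresholding Bandits}

An instance $\bnu=(\nu_1,\dots,\nu_K)$ consists of distributions on $[0,1]$, with means $\mu_i$ and variances $\sigma_i^2$. The learner knows a threshold $\tau\in(0,1)$ and a tolerance $0\le\zeta\le\min\{\tau,1-\tau\}$. (For larger $\zeta$, a constant answer has zero loss.) The gaps $\Delta_i=|\mu_i-\tau|+\zeta\le1$ are assumed positive.

\paragraph{Fixed Budget Thresholding Bandits.}
After $T$ pulls the learner returns $\hat S\subseteq[K]$. The loss $\mathcal L(T)$ equals $1$ if $\hat S$ contains an arm with $\mu_i\le\tau-\zeta$ or omits an arm with $\mu_i>\tau+\zeta$. Otherwise it equals $0$.

\paragraph{Fixed Confidence Thresholding Bandits.}
Here $\zeta=0$ and $T$ is a stopping time. An algorithm is \emph{$\delta$-correct} if, on every instance, it stops and returns $\{i:\mu_i>\tau\}$ with probability at least $1-\delta$.

\subsection{Differential Privacy}

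A mechanism $Q$ is a Markov kernel, with output law $Q_x$ on input $x$. It is $\epsilon$-DP if $Q_x(A)\le e^\epsilon Q_{x'}(A)$ for all $x,x',A$. We write $Q\nu=\int Q_x\,\nu(dx)$.

\subsubsection{Dyadic Mechanism}

Put $d=2/(e^\epsilon-1)$, so that $d(2+d)=4\kappa$ and $d\le2\sqrt\kappa\le1+\kappa$. Let $m$ be the least nonnegative integer with $4^{-m}\le\kappa$, and let $G=\{\pm2^{-j}:0\le j\le m\}$.

\begin{definition}
On input $y\in[-1,1]$, the mechanism $\Dy$ takes two steps.
\begin{enumerate}
\item It rounds $y$ at random to a neighbouring point $R\in G\cup\{0\}$, with $\E R=y$. Grid points are left unchanged.
\item It releases $V=(V_g)_{g\in G}\in\{-d,2+d\}^G$. Given $R$, the coordinates are independent, and $V_g=2+d$ with probability $1/2$ if $g=R$ and $1/(e^\epsilon+1)$ otherwise.
\end{enumerate}
\end{definition}

A response has at most $\epsilon\log_2e+4$ bits, and the learner places a separate bet on each. For a positive $\beta\in G$ and a stake
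\[
0<w\le\bar w(\beta):=\min\Big\{\frac1d,\frac1{\beta(2+d)}\Big\},
\]
define the payoff
\[
B_{w,\beta}(V)=\prod_{g\in G,\ g\ge-\beta}\Big(1+\frac{wgV_g}{4}\Big).
\]
Every factor is at least $3/4$. For $a\in(0,1]$, let $U_a(z)=(1-(1+z)^{-a})/a$.

\begin{lemma}\label{lem:mech}
The mechanism $\Dy$ is $\epsilon$-DP. If its input is a random variable $Y\in[-\beta,1]$, then for $0<w\le\bar w(\beta)$ and $a\in(0,1]$,
\[
\E B_{w,\beta}(V)=1+\frac w4\,\E Y,\qquad
\E\big[B_{w,\beta}(V)^{-a}\big]\le\exp\Big(-\frac a4\big[\E U_a(wY)-12\kappa w^2\big]\Big).
\]
\end{lemma}

Thus, up to a constant factor, betting on the private response is as good as betting on $Y$ itself and paying a fee of order $\kappa w^2$. The proof is in Appendix~\ref{app:mech}.

\subsubsection{Locally Differentially Private Thresholding Bandits}

\begin{definition}
In round $t$, an $\epsilon$-LDP algorithm uses the past responses and its own randomness to choose an arm $I_t$ and an $\epsilon$-DP mechanism. A fresh reward is drawn from $\nu_{I_t}$, and the algorithm receives only the output of the mechanism on that reward.
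\end{definition}

\subsection{Preliminary Notation}

Let
\[
v_i=\sigma_i^2+\Delta_i+\kappa,\qquad h_i=v_i/\Delta_i^2,\qquad \Hv=\sum_ih_i.
\]
The room on the far side of the threshold is $b_i=\tau$ if $\mu_i>\tau+\zeta$, $b_i=1-\tau$ if $\mu_i\le\tau-\zeta$, and $b_i=\min\{\tau,1-\tau\}$ otherwise.

For $\zeta=0$ and $X\sim\nu_i$, put $W_i=\operatorname{sign}(\mu_i-\tau)(X-\tau)/b_i\in[-1,1/b_i-1]$, and define
\begin{equation}\label{eq:J}
J_i=\max_{0\le\lambda\le1/2,\ u\ge\lambda}\Big\{\E\log\big(1+\min\{\lambda W_i,u\}\big)-\kappa u^2\Big\},\qquad \Hs=\sum_{i=1}^K\frac1{J_i}.
\end{equation}
Here $\lambda$ is a betting fraction, $u$ caps the gain from one round, and $\kappa u^2$ is the price of privacy.

\begin{proposition}\label{prop:compare}
For $\zeta=0$ and every arm, $\dfrac1{4h_i}\le J_i\le\dfrac5{4b_i^2h_i}$. Hence
\[
\tfrac45\min\{\tau,1-\tau\}^2\,\Hv\le\Hs\le4\Hv\le5H_\epsilon .
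\]
\end{proposition}

The proof is in Appendix~\ref{app:compare}. Two examples show how much smaller than $H_\epsilon$ these quantities can be.
\begin{itemize}
\item[(E1)] If $\tau=1/2$, $\epsilon\ge1$ and $\sigma_i^2,\Delta_i\le e^{-\epsilon}$ for all $i$, then $\Hv\le5e^{-\epsilon}H_\epsilon$.
\item[(E2)] If $\epsilon=1$, $\tau\le1/2$ and all rewards equal $2\tau$, then $\lambda=u=1/4$ gives $\Hs\le8K$. Both $H_\epsilon$ and $\Hv$ are of order $K/\tau^2$.
\end{itemize}

Throughout, $\pi_k=1/((k+1)(k+2))$ for $k\ge0$. These weights sum to one.

\section{Fixed Budget Case}\label{sec:FB}

\subsection{Algorithm for the Fixed Budget Case}

Each participant applies $\Dy$ to $X-\tau$. Let $V^{i,+,t}$ be the $t$-th response from arm $i$. Its mirror image $V^{i,-,t}_g=V^{i,+,t}_{-g}$ is distributed as a response to $\tau-X$. The evidence for side $s\in\{+,-\}$ after $n$ pulls is the record log-wealth of a mixture of stakes $w_k=2^{-k}/(2+d)$:
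\begin{equation}\label{eq:M}
M_i^s(n)=\sum_{k\ge0}\pi_k\prod_{t=1}^n\Big(e^{w_k\zeta/4}B_{w_k,1}(V^{i,s,t})\Big),\qquad
\ell_i^s(n)=\max_{0\le n'\le n}\log M_i^s(n').
\end{equation}

\begin{algorithm}[H]
\caption{Fixed budget thresholding with dyadic responses}\label{alg:FB}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau,\zeta,\epsilon$. Set $N_i\gets0$ for all $i$.
\For{$t=1,\dots,T$}
\State $I_t\gets\arg\min_i\max\{\ell_i^+(N_i),\ell_i^-(N_i)\}$
\State Pull $I_t$, observe $\Dy$ applied to $X-\tau$, and increase $N_{I_t}$ by one
\EndFor
\State \Return $\hat S=\{i:\ell_i^+(N_i)\ge\ell_i^-(N_i)\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:FBup}
Let $\epsilon>0$ and $\Lambda=\log_2(72\Hv)$. Algorithm~\ref{alg:FB} is $\epsilon$-LDP, and for every instance and every $T$,
\[
\E[\mathcal L(T)]\le3K\Lambda\exp\Big(-\frac{T}{432\,\Hv}\Big).
\]
Suppose instead that $\zeta=0$ and the algorithm stops once $\min_i\max_s\ell_i^s(N_i)\ge\log(2K/\delta)$. Then, with probability at least $1-\delta$, it returns the correct set after at most $432\Hv\log(2K\Lambda/\delta)+K$ pulls.
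\end{theorem}

The proof is in Appendix~\ref{app:FBup}. Up to absolute constants, the two statements replace $H_\epsilon$ by $\Hv$ in Theorems 3.1 and 4.1 of \citet{barbara25}. Privacy enters only through the additive term $\kappa\sum_i\Delta_i^{-2}$, where $\kappa$ behaves like $\epsilon^{-2}$ for small $\epsilon$ and like $e^{-\epsilon}$ for large $\epsilon$.

\subsection{Lower Bound for the Fixed Budget Case}

An algorithm that always gives the same answer is perfect on some instances. A fixed budget lower bound must therefore involve a family of instances, and we build one around any given instance.

\begin{theorem}\label{thm:FBlow}
Let $\epsilon>0$, let $\bnu$ be any instance, put $b=\min_ib_i$, and assume $\zeta\le b/2$. There is a family $\mathcal F$ of at most $2K$ instances $\bnu'$, each differing from $\bnu$ in at most one arm and satisfying $\Hv(\bnu')\le24\Hv(\bnu)/b^2$, such that for every $\epsilon$-LDP algorithm and every $T$,
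\[
\max_{\bnu'\in\mathcal F}\E_{\bnu'}[\mathcal L(T)]\ge\frac14\exp\Big(-\frac{250\,T}{b^2\Hv(\bnu)}\Big).
\]
\end{theorem}

Since $b\ge\min\{\tau,1-\tau\}$, the exponent of Theorem~\ref{thm:FBup} is locally minimax optimal for all $\epsilon$, up to constants depending only on $\tau$. Moreover, for $\zeta=0$, placing all means between $\tau$ and the nearer endpoint gives $b\ge1/2$. So for every $\tau$ and all large $A$, the exponent is minimax optimal over $\{\Hv\le A\}$ up to an absolute constant. The proof is in Appendix~\ref{app:FBlow}.

\section{Fixed Confidence Case}\label{sec:FC}

\subsection{Algorithm for the Fixed Confidence Case}

By (E2), $\Hv$ can be far too large when $\tau$ is near an endpoint. The reward should then be clipped before it is privatized, at a level that depends on the unknown distribution. Let
\[
b^+=\tau,\qquad b^-=1-\tau,\qquad D=1+\Big\lceil\log_2\frac1{\min\{\tau,1-\tau\}}\Big\rceil .
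\]
For each arm we run $2D$ \emph{streams}, indexed by $s\in\{+,-\}$ and $c\in\{1,2,4,\dots,2^{D-1}\}$. Each pull belongs to one stream. In stream $(s,c)$ the participant applies $\Dy$ to
\[
y_{s,c}(X)=\min\Big\{\frac{s(X-\tau)}{c\,b^s},\,1\Big\}\in[-\beta_c,1],\qquad\beta_c=\max\{1/c,2^{-m}\}.
\]
If $V^1,V^2,\dots$ are the responses of this stream, its wealth and evidence are
\[
M_{s,c}(n)=\sum_{k\ge0}\pi_k\prod_{t=1}^nB_{2^{-k}\bar w(\beta_c),\beta_c}(V^t),\qquad
\ell_{s,c}(n)=\max_{0\le n'\le n}\log M_{s,c}(n').
\]
Sampling the streams in turn would cost a factor $D$ in the leading term. Instead, we let each stream earn pulls in proportion to its evidence, and we add the evidence of all streams on a side, as in Fisher's method for combining tests. Pulls spent on a suboptimal stream are then paid for by the evidence it has produced.

\begin{algorithm}[H]
\caption{Fixed confidence thresholding with adaptive clipping}\label{alg:FC}
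\begin{algorithmic}[1]
\State \textbf{Input:} $\tau,\delta,\epsilon$. Set $L\gets2\log(2^DK/\delta)$ and $\hat S\gets\emptyset$.
\For{$i=1,\dots,K$}
\State Start $2D$ new streams, with counts $n_{s,c}\gets0$
\While{$\sum_c\ell_{s,c}(n_{s,c})<L$ for both sides $s$}
\State Choose $(s,c)$ minimizing $(n_{s,c}+1)/(\ell_{s,c}(n_{s,c})+L/D)$
\State Pull arm $i$, observe $\Dy$ applied to $y_{s,c}(X)$, and increase $n_{s,c}$ by one
\EndWhile
\State Add $i$ to $\hat S$ if the side that reached $L$ is $+$
\EndFor
\State \Return $\hat S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:FCup}
For all $\epsilon>0$ and $\delta\in(0,1)$, Algorithm~\ref{alg:FC} is $\epsilon$-LDP and $\delta$-correct. On every instance,
\[
\E[T]\le3072\sum_{i=1}^K\frac{\log(K/\delta)+3D^2+D\log\log(e+1/J_i)}{J_i}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:FCup}.

\subsection{Lower Bound for the Fixed Confidence Case}

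\begin{theorem}\label{thm:FClow}
For all $\epsilon>0$ and $\delta\in(0,1/2)$, every $\delta$-correct $\epsilon$-LDP algorithm satisfies, on every instance,
\[
\E[T]\ge\frac{\Hs}{16}\log\frac1{2.4\delta}.
\]
\end{theorem}

Consequently, the optimal expected sample complexity of each instance is $\Theta(\Hs\log(1/\delta))$, with absolute constants, as soon as
\[
\log(1/\delta)\ge\log K+D^2+D\log\log(e+\Hs).
\]
The proof, in Appendix~\ref{app:FClow}, uses the optimality conditions of \eqref{eq:J} to construct one alternative distribution that is hard for all mechanisms at once.

Our last result shows that both changes to the design were needed. The Bernoulli mechanism must be abandoned, and no single mechanism can replace it if the constant is to be absolute.

\begin{proposition}\label{prop:fixed}
Let $\delta\in(0,1/3)$.
\begin{enumerate}
\item[(a)] Consider the Bernoulli mechanism, which outputs one bit with mean $(xe^\epsilon+1-x)/(e^\epsilon+1)$ on input $x$. On every instance, a $\delta$-correct algorithm using only this mechanism has
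\[
\E[T]\ge\sum_{i=1}^K\frac{\tau(1-\tau)+\kappa}{\Delta_i^2}\,\log\frac1{2.4\delta}.
\]
\item[(b)] Let $K=\epsilon=1$ and $\tau=4^{-2^q}$, with $q\ge1$ an integer. For every $\epsilon$-DP mechanism $Q$ there is an instance on which any $\delta$-correct algorithm using only $Q$ has
\[
\E[T]\ge\frac{q}{128e^3}\,\Hs\log\frac1{2.4\delta}.
\]
\end{enumerate}
\end{proposition}

By (a), the Bernoulli mechanism loses a factor of order $e^\epsilon$ in (E1) and $\tau^{-2}$ in (E2), whatever the sampling rule. The proof is in Appendix~\ref{app:fixed}.

\section{Conclusion}\label{sec:concl}

We have identified the complexity of locally private thresholding bandits at all privacy levels and for all reward distributions on $[0,1]$. It is $\Hv$ for a fixed budget, in the local minimax sense, and $\Hs$ for fixed confidence, instance by instance. Our numerical constants are large and have not been optimized. In particular, we claim no gain on Bernoulli arms with means near $1/2$. It remains to find the exact dependence of the local fixed budget exponent on an extreme threshold, and the optimal $\delta$-free term in Theorem~\ref{thm:FCup}.

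\begin{thebibliography}{99}
\bibitem[Asoodeh and Zhang(2024)]{asoodeh24} S.~Asoodeh and H.~Zhang. Contraction of locally differentially private mechanisms. \emph{IEEE Journal on Selected Areas in Information Theory}, 2024.
\bibitem[Azize et~al.(2026)]{azize26} A.~Azize, M.~Jourdan, A.~Al Marjani and D.~Basu. Differentially private best-arm identification. \emph{JMLR}, 27, 2026. arXiv:2406.06408.
\bibitem[Barbara et~al.(2025)]{barbara25} A.~Barbara, J.~Lazzaro and C.~Pike-Burke. Locally differentially private thresholding bandits. \emph{EWRL}, 2025.
\bibitem[Canonne et~al.(2019)]{canonne19} C.~Canonne, G.~Kamath, A.~McMillan, A.~Smith and J.~Ullman. The structure of optimal private tests for simple hypotheses. \emph{STOC}, 2019.
\bibitem[Chen et~al.(2014)]{chen14} S.~Chen, T.~Lin, I.~King, M.~Lyu and W.~Chen. Combinatorial pure exploration of multi-armed bandits. \emph{NeurIPS}, 2014.
\bibitem[Duchi et~al.(2013)]{duchi13} J.~Duchi, M.~Jordan and M.~Wainwright. Local privacy and statistical minimax rates. \emph{FOCS}, 2013.
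\bibitem[Honda and Takemura(2010)]{honda10} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.
\bibitem[Horv\'ath et~al.(2022)]{horvath22} S.~Horv\'ath, C.-Y.~Ho, L.~Horv\'ath, A.~Sahu, M.~Canini and P.~Richt\'arik. Natural compression for distributed deep learning. \emph{MSML}, 2022.
\bibitem[Jacobsen et~al.(2026)]{jacobsen26} B.~Jacobsen, T.~Gonzalez, G.~Brown, K.~Fawaz and A.~Ramdas. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952, 2026.
\bibitem[Kaufmann et~al.(2016)]{kaufmann16} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem[Locatelli et~al.(2016)]{locatelli16} A.~Locatelli, M.~Gutzeit and A.~Carpentier. An optimal algorithm for the thresholding bandit problem. \emph{ICML}, 2016.
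\bibitem[Mukherjee et~al.(2017)]{mukherjee17} S.~Mukherjee, K.~P.~Naveen, N.~Sudarsanam and B.~Ravindran. Thresholding bandits with augmented UCB. \emph{IJCAI}, 2017.
\bibitem[Pensia et~al.(2023)]{pensia23} A.~Pensia, A.~Asadi, V.~Jog and P.-L.~Loh. Simple binary hypothesis testing under local differential privacy and communication constraints. \emph{COLT}, 2023. arXiv:2301.03566.
\bibitem[Ren et~al.(2020)]{ren20} W.~Ren, X.~Zhou, J.~Liu and N.~Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121, 2020.
\bibitem[Saha and Ramdas(2026)]{saha26} A.~Saha and A.~Ramdas. Optimal e-variables under constraints. arXiv:2604.21680, 2026.
\bibitem[Wang et~al.(2017)]{wang17} T.~Wang, J.~Blocki, N.~Li and S.~Jha. Locally differentially private protocols for frequency estimation. \emph{USENIX Security}, 2017.
\bibitem[Waudby-Smith and Ramdas(2024)]{ws24} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{JRSS B}, 86, 2024.
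\bibitem[Waudby-Smith et~al.(2023)]{ws23} I.~Waudby-Smith, Z.~S.~Wu and A.~Ramdas. Nonparametric extensions of randomized response for private confidence sets. \emph{ICML}, 2023.
\bibitem[Zhong et~al.(2017)]{zhong17} J.~Zhong, Y.~Huang and J.~Liu. Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv:1704.04567, 2017.
\end{thebibliography}

\newpage
\section*{Appendix}
\appendix

We use Ville's inequality throughout: a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$. In the upper bounds, the responses of each arm, or of each stream, are drawn in advance as independent i.i.d.\ sequences and revealed in order.

\section{Proof of Lemma~\ref{lem:mech}}\label{app:mech}

\textbf{Privacy.} Take the law of $V$ given $R=0$ as reference. The density of $V$ given $R=g\in G$ equals $(e^\epsilon+1)/2$ if $V_g=2+d$, and $(1+e^{-\epsilon})/2$ otherwise. These two numbers have ratio $e^\epsilon$, and $1$ lies between them. For any input, the density of $V$ is a mixture over $R$, so it lies between them too.

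\textbf{Mean.} For $g\ne R$, the variable $V_g$ has conditional mean $0$ and variance $d(2+d)=4\kappa$. For $g=R$ it has conditional mean $1$. Since $-\beta\in G$, we have $R\ge-\beta$. Conditional independence gives $\E[B_{w,\beta}(V)\mid R]=1+wR/4$, and $\E R=\E Y$.

\textbf{Cost of the noise.} Write $U=U_a$ and $x_g=wg/4$. The function $U$ is increasing and concave, with $U(0)=0$ and $U'(0)=1$. On $[-1/4,\infty)$ we have $|U''|\le2(4/3)^3\le5$, and $x_gV_g$ lies in this interval for every $g\ge-\beta$.

For $g\ne R$, Taylor's formula gives $\E[U(x_gV_g)\mid R]\ge-10\kappa x_g^2$. For $g=R$, put $z_1=(2+d)x_g$ and $z_2=-dx_g$. These have opposite signs, so
\[
|U(z_1+z_2)-U(z_1)-U(z_2)|=\Big|\int_0^{z_1}\!\!\int_0^{z_2}U''(t+t')\,dt\,dt'\Big|\le5|z_1z_2|=20\kappa x_g^2.
\]
Hence $\E[U(x_gV_g)\mid R]\ge\frac12U(wR/2)-10\kappa x_g^2$. Now use $(1+z)^{-a}=1-aU(z)$ and $1-\frac a2U\ge\frac12$ to obtain
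\[
\E[(1+x_gV_g)^{-a}\mid R]\le
\begin{cases}
\exp(10a\kappa x_g^2),&g\ne R,\\
\big(1-\frac a2U(wR/2)\big)\exp(20a\kappa x_g^2),&g=R.
\end{cases}
\]
Since $\sum_{g\in G}g^2+R^2\le11/3$, multiplying these bounds gives
\begin{equation}\label{eq:noise}
\E[B_{w,\beta}(V)^{-a}\mid R]\le\Big(1-\frac a2U(wR/2)\Big)\exp\Big(\frac{55}{24}a\kappa w^2\Big).
\end{equation}
This also holds when $R=0$.

\textbf{Cost of the rounding.} If $|Y|\ge2^{-m}$, then $t=R/(2Y)$ lies in $[0,1]$ and has conditional mean $1/2$. Concavity gives $U(twY)\ge tU(wY)$, so $\E[U(wR/2)\mid Y]\ge\frac12U(wY)$. If $|Y|<2^{-m}$, then $R^2\le\kappa$ and $wR/2\ge-1/4$, so
\[
\E[U(wR/2)\mid Y]\ge\tfrac12wY-\tfrac58\kappa w^2\ge\tfrac12U(wY)-\tfrac58\kappa w^2.
\]
Take expectations in \eqref{eq:noise}, then use $1-z\le e^{-z}$ and $\frac{55}{24}+\frac5{16}\le3$. \qed

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

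Drop the index $i$, and let $F(\lambda,u)$ be the objective in \eqref{eq:J}. It is continuous and at most $\log(1+u)-\kappa u^2$, so the maximum is attained.

For the lower bound, take $u=\Delta/(2v)\le1/2$ and $\lambda=bu$. Then $-1/2\le\lambda W\le u$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
J\ge u\Delta-u^2(\sigma^2+\Delta^2+\kappa)\ge u\Delta-u^2v=\frac1{4h}.
\]
For the upper bound, use $\log(1+z)\le z-z^2/(2\max\{1,1+z\})$ and $1+\lambda W\le1/b$. With $x=\lambda/b\le1/(2b)$, every feasible pair satisfies
\[
F(\lambda,u)\le x\Delta-\tfrac12b\sigma^2x^2-\kappa b^2x^2.
\]
Thus $J\Delta\le\Delta^2/(2b)$, $J\sigma^2\le\Delta^2/(2b)$ and $J\kappa\le\Delta^2/(4b^2)$. Adding gives $Jv\le5\Delta^2/(4b^2)$. Finally, $v\le5/4+\kappa$ gives $4\Hv\le5H_\epsilon$. \qed

\medskip
We also record the optimality conditions of \eqref{eq:J}, which both fixed confidence theorems need.

\begin{lemma}\label{lem:kkt}
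Let $(\lambda,u)$ attain the maximum in \eqref{eq:J}, and put $\theta=\min\{\lambda W,u\}$. Then $\lambda>0$, $u\le\lambda/b$ and $\kappa u^2\le1/2$. Moreover, there are $\alpha,\gamma\ge0$ and a $[0,1]$-valued function $\xi$ of the reward such that
\begin{equation}\label{eq:kkt}
\E\frac{\xi W}{1+\theta}=\alpha+\gamma,\qquad
\E\frac{1-\xi}{1+\theta}=2\kappa u-\alpha,\qquad
\E\frac{\theta}{1+\theta}=\frac\gamma2+2\kappa u^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $J>0$, we have $\lambda>0$. If $u>\lambda/b$, then lowering $u$ to $\lambda/b$ would leave $\theta$ unchanged and reduce the penalty. So $u\le\lambda/b$.

The function $F$ is finite and concave on $(0,1)\times(0,\infty)$. Split its expectation according to whether $\lambda W=u$ at the maximizer. The part with $\lambda W\ne u$ is differentiable there, by dominated convergence. The other part is a nonnegative multiple of a minimum of two smooth concave functions. So the supergradients of $F$ at $(\lambda,u)$ are the vectors
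\[
\Big(\E\frac{\xi W}{1+\theta},\ \E\frac{1-\xi}{1+\theta}-2\kappa u\Big),
\]
where $\xi=1$ on $\{\lambda W<u\}$, $\xi=0$ on $\{\lambda W>u\}$, and $\xi$ is a constant in $[0,1]$ on $\{\lambda W=u\}$.

By optimality, one of them equals $\alpha(1,-1)+\gamma(1,0)$, with $\alpha,\gamma\ge0$ and $\alpha(u-\lambda)=\gamma(1/2-\lambda)=0$. This gives the first two identities. Since $\theta=\xi\lambda W+(1-\xi)u$,
\[
\E\frac\theta{1+\theta}=\lambda(\alpha+\gamma)+u(2\kappa u-\alpha)=\frac\gamma2+2\kappa u^2.
\]
The left side is less than $1$, so $\kappa u^2\le1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:FBup}}\label{app:FBup}

Privacy follows from Lemma~\ref{lem:mech}. Fix a level $L>0$.

\textbf{Evidence for a wrong side.} Call side $s$ wrong for arm $i$ if $s(\mu_i-\tau)\le-\zeta$. Each arm has at most one wrong side, since $\Delta_i>0$. For a wrong side, each factor in \eqref{eq:M} has mean at most $e^{w_k\zeta/4}(1-w_k\zeta/4)\le1$, so $M_i^s$ is a supermartingale. Hence the probability that some wrong side ever has evidence $L$ or more is at most $Ke^{-L}$.

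\textbf{Evidence for the right side.} Fix $i$, choose $s$ with $s(\mu_i-\tau)\ge0$, and let $Y=s(X-\tau)$. Then $\E Y+\zeta=\Delta_i$ and $\E Y^2\le\sigma_i^2+\Delta_i$. Apply Lemma~\ref{lem:mech} with $a=\beta=1$, and use $U_1(z)\ge z-2z^2$ for $z\ge-1/2$. For $w\le w_0$ this gives
\[
\E\big[(e^{w\zeta/4}B_{w,1}(V^{i,s,1}))^{-1}\big]\le\exp\big(-\tfrac14(w\Delta_i-12w^2v_i)\big).
\]
We have $\Delta_i/v_i\le1/(1+\kappa)$ and $w_0\ge1/(3+\kappa)$. So some $w_k$ lies in $[\Delta_i/(36v_i),\Delta_i/(18v_i)]$. On this interval, $w\Delta_i-12w^2v_i\ge1/(54h_i)$. Also $2^k=w_0/w_k\le18h_i$, so $1/\pi_k\le(k+2)^2\le\Lambda^2$. Keeping only this term of the mixture, Markov's inequality yields
\begin{equation}\label{eq:slow}
\Prob\big(\ell_i^s(n)<L\big)\le\Lambda^2\exp\Big(L-\frac n{216h_i}\Big)\qquad\text{for all }n\ge0.
\end{equation}

\textbf{Allocation.} Given integers $n_i\ge0$, let $\mathcal E$ be the event that no wrong side ever reaches $L$, and that $\max_s\ell_i^s(n_i)\ge L$ for every $i$. Evidence is nondecreasing, and the algorithm pulls an arm with the least evidence. So on $\mathcal E$, as long as some arm is below $L$, no arm $i$ is pulled more than $n_i$ times. All arms therefore reach $L$ within $\sum_in_i$ rounds. From then on, the recommendation has zero loss.

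\textbf{Conclusion.} Take $n_i=\lfloor Th_i/\Hv\rfloor$. Then $\sum_in_i\le T$, and $n_i/h_i\ge T/\Hv-1$ because $h_i\ge1$. Thus
\[
\E[\mathcal L(T)]\le Ke^{-L}+K\Lambda^2\exp\Big(L-\frac{T/\Hv-1}{216}\Big).
\]
Choosing $L=(T/\Hv-1)/432-\log\Lambda$ proves the first claim. If this $L$ is not positive, the claimed bound exceeds $1$.

For the second claim, take $L=\log(2K/\delta)$ and $n_i=\lceil432h_i\log(2K\Lambda/\delta)\rceil$. Then \eqref{eq:slow} gives $\Prob(\mathcal E^c)\le\delta/2+\delta/2$. \qed

\section{Proof of Theorem~\ref{thm:FBlow}}\label{app:FBlow}

\textbf{Two standard inequalities.} Let $Q$ be $\epsilon$-DP and $\nu'$ any input distribution. The density $f=dQ_x/d(Q\nu')$ lies in $[e^{-\epsilon},e^\epsilon]$ and has mean $1$ under $Q\nu'$. Integrating $(e^\epsilon-f)(f-e^{-\epsilon})\ge0$ gives
\begin{equation}\label{eq:chi}
\chi^2(Q_x\,\|\,Q\nu')\le(e^\epsilon-1)(1-e^{-\epsilon})=1/\kappa .
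\end{equation}
Next, let $\bnu,\bnu'$ differ only in arm $i$. Suppose that $\KL{Q\nu_i}{Q\nu_i'}\le I$ for every mechanism $Q$ the algorithm may use. If $A$ is the event that the algorithm stops with an output in a given collection, then
\begin{equation}\label{eq:com}
\mathrm{kl}\big(\Prob_{\bnu}(A),\Prob_{\bnu'}(A)\big)\le I\,\E_{\bnu}[N_i],
\end{equation}
where $\mathrm{kl}$ is the binary relative entropy and $N_i$ is the total number of pulls of arm $i$. This is the change of measure of \citet[Lemma 1]{kaufmann16}, with the pair (arm, mechanism) as the action. Indeed, the chain rule bounds the divergence between the transcripts up to time $T\wedge n$ by the right side. Apply data processing to $A\cap\{T\le n\}$ and let $n\to\infty$.

\textbf{Moving one arm.} For each $i$ we construct $\nu_i^-$ with mean at most $\tau-\zeta$, and $\nu_i^+$ with mean greater than $\tau+\zeta$, such that for all $\epsilon$-DP $Q$,
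\begin{equation}\label{eq:flip}
\KL{Q\nu_i}{Q\nu_i^\pm}\le\frac{125}{b^2h_i},\qquad h(\nu_i^\pm)\le\frac{24h_i}{b^2}.
\end{equation}
Here $h(\cdot)$ denotes the complexity $v/\Delta^2$ of a distribution. If $\nu_i$ already has the required mean, we keep it.

Otherwise, by the reflection $x\mapsto1-x$, it suffices to move an arm with $\mu\ge\tau-\zeta$ strictly below $\tau-\zeta$, when $\tau\ge b$. Drop the index and put
\[
\mu'=\tau-\zeta-b\Delta/4\ge b/4,\qquad\eta=\mu-\mu'\in(0,5\Delta/4].
\]

\emph{Case 1: $\sigma^2\ge3\max\{\Delta,\kappa\}$.} Define $\nu'$ by $d\nu'/d\nu=1-\eta(x-\mu)/\sigma^2\in[1/2,3/2]$. It has mean $\mu'$ and variance at most $3\sigma^2/2$. Since $v\le5\sigma^2/3$,
\[
\KL{Q\nu}{Q\nu'}\le\chi^2(\nu\,\|\,\nu')\le2\eta^2/\sigma^2\le6/h.
\]

\emph{Case 2: $\sigma^2<3\max\{\Delta,\kappa\}$.} Let $\nu'=(\mu'\nu+\eta\delta_0)/\mu$, where $\delta_0$ is the point mass at $0$. It has mean $\mu'$ and variance at most $\sigma^2+\eta$. First,
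\[
\KL{Q\nu}{Q\nu'}\le\log(\mu/\mu')\le\eta/\mu'\le5\Delta/b.
\]
Second, $Q\nu-Q\nu'=(\eta/\mu')(Q\nu'-Q_0)$, so \eqref{eq:chi} gives
\[
\KL{Q\nu}{Q\nu'}\le\chi^2(Q\nu\,\|\,Q\nu')\le25\Delta^2/(b^2\kappa).
\]
Since $v\le5\max\{\Delta,\kappa\}$, the smaller of these bounds is at most $125/(b^2h)$.

In both cases the new gap is at least $b\Delta/4$, and the new variance is at most $3\sigma^2/2+5\Delta/4$. Therefore
\[
h(\nu')\le\frac{24\sigma^2+20\Delta+16\kappa}{b^2\Delta^2}+\frac4{b\Delta}\le\frac{24h}{b^2},
\]
which proves \eqref{eq:flip}.

\textbf{Conclusion.} Let $\mathcal F$ consist of the instances obtained by replacing one $\nu_i$ by $\nu_i^+$ or $\nu_i^-$. Some arm has $\E_{\bnu}N_i\le Th_i/\Hv(\bnu)$. One of the events $\{i\in\hat S\}$ and $\{i\notin\hat S\}$ has probability at least $1/2$ under $\bnu$. Call it $A$. It is an error under one of the two replacements $\bnu'$ of arm $i$. By \eqref{eq:com}, \eqref{eq:flip} and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
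\[
\frac12\log\frac1{\Prob_{\bnu'}(A)}-\log2\le\frac{125\,T}{b^2\Hv(\bnu)}.
\]
Rearranging finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:FCup}}\label{app:FCup}

Each reward passes through a deterministic map and then through $\Dy$, so the algorithm is $\epsilon$-LDP. Fix an arm and drop its index.

\textbf{Correctness.} Suppose $s(\mu-\tau)<0$. Then $\E y_{s,c}(X)<0$, so each $M_{s,c}$ is a supermartingale by Lemma~\ref{lem:mech}. The $D$ variables $\ell_{s,c}(\infty)=\sup_n\ell_{s,c}(n)$ are independent, and Ville's inequality gives $\E e^{\ell_{s,c}(\infty)/2}\le2$. Hence
\[
\Prob\Big(\sum_c\ell_{s,c}(\infty)\ge L\Big)\le2^De^{-L/2}=\delta/K.
\]
We show below that the algorithm stops almost surely. A union bound then gives $\delta$-correctness.

\textbf{A good stream and stake.} Take $(\lambda,u)$ and $\theta$ from Lemma~\ref{lem:kkt}, and $s=\operatorname{sign}(\mu-\tau)$. Since $1\le u/\lambda\le1/b\le2^{D-1}$, some clipping level $c$ satisfies $u\le\lambda c<2u$.

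Put $w^\circ=\lambda c/48\le u/24$. Using $\kappa u^2\le1/2$, $d\le2\sqrt\kappa$ and $2^{-m}\le\sqrt\kappa$, we find
\[
w^\circ d\le\frac{\sqrt2}{24},\qquad w^\circ\beta_c\le\max\Big\{\frac\lambda{48},\frac{u\sqrt\kappa}{24}\Big\}\le\frac1{24}.
\]
Thus $w^\circ\le\bar w(\beta_c)$. So some stake $w=2^{-k}\bar w(\beta_c)$ equals $t\lambda c$ with $t\in[1/96,1/48]$.

As $\bar w(\beta_c)\le c/2$ and $J\le u\le2^{D-1}\lambda$, we have $2^k\le48/\lambda\le24\cdot2^D/J$. Hence $k+2\le(D+9)\log(e+1/J)$. Since $D\ge2$,
\begin{equation}\label{eq:prior}
A:=\log(1/\pi_k)\le3D+2\log\log(e+1/J).
\end{equation}

\textbf{Growth of this stake.} Let $a=1/D$. Since $1+u\le2^D$, we have $(1+u)^a\le2$. On $[-1/2,u]$, the function $1+z-(1+tz)^{1+a}$ vanishes at $0$ and has derivative at least $1-4t>0$. It therefore has the sign of $z$, and so does the derivative of $U_a(tz)-t\log(1+z)$. Consequently
\[
U_a(tz)\ge t\log(1+z)\qquad\text{for }-1/2\le z\le u.
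\]
The input $Y=y_{s,c}(X)$ satisfies $wY=t\min\{\lambda W,\lambda c\}\ge t\theta$. Also $12w^2\le48t^2u^2\le tu^2$. Thus
\[
\E U_a(wY)-12\kappa w^2\ge t\big(\E\log(1+\theta)-\kappa u^2\big)\ge J/96.
\]
Put $r=J/384$, and let $S_n$ be the sum of $\log B_{w,\beta_c}$ over the first $n$ responses of the stream. By Lemma~\ref{lem:mech}, $e^{a(nr-S_n)}$ is a supermartingale. Ville's inequality shows that $\Xi=\sup_{n\ge0}(nr-S_n)$ has $\E\Xi\le1/a=D$. Since $\ell_{s,c}(n)\ge S_n-A\ge nr-A-\Xi$ and $\ell_{s,c}(n)\ge0$,
\begin{equation}\label{eq:rho}
\rho:=\sup_{n\ge0}\frac{n+1}{\ell_{s,c}(n)+L/D}\le\frac1r\Big(1+\frac{D(A+\Xi+r)}L\Big).
\end{equation}

\textbf{Counting the pulls.} The good stream is always available, so every selected stream has ratio at most $\rho$ when it is selected. Consider any pull of this arm. For each stream $j$, let $\ell_j$ be its evidence just before this pull, and $n_j$ its count just after it. Then
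\[
n_j\le\rho(\ell_j+L/D).
\]
Indeed, this is trivial if $n_j=0$. Otherwise it held at the latest selection of $j$, and evidence never decreases.

The loop is still running, so $\sum_j\ell_j<2L$. Summing over the $2D$ streams shows that at most $4L\rho$ pulls have been made. As this holds at every pull, the total number of pulls satisfies $N\le4L\rho<\infty$ almost surely.

\textbf{Conclusion.} We have $r\le J\le\log(1+u)\le D$ and $L\le2\log(K/\delta)+D^2$. By \eqref{eq:prior} and \eqref{eq:rho},
\[
\E N\le\frac4r\big(L+DA+2D^2\big)\le\frac{3072}J\Big(\log\frac K\delta+3D^2+D\log\log(e+1/J)\Big).
\]
Summing over the arms proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:FClow}}\label{app:FClow}

The main step is the following lemma.

\begin{lemma}\label{lem:hard}
For each arm there is a distribution $\nu_i'$ on $[0,1]$ with mean $\tau$ such that $\KL{Q\nu_i}{Q\nu_i'}\le16J_i$ for every $\epsilon$-DP mechanism $Q$.
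\end{lemma}

\begin{proof}
Drop the index and use the notation of Lemma~\ref{lem:kkt}. Expectations are under $\nu$.

\textbf{The alternative.} Let $x_0\in\{0,1\}$ be the endpoint at which $W=-1$, and define the finite measure
\[
\bar\nu=\frac{\xi}{1+\theta}\,\nu+(\alpha+\gamma)\delta_{x_0}.
\]
The first identity in \eqref{eq:kkt} gives $\int W\,d\bar\nu=0$. Let $\nu'$ be the normalization of $\bar\nu$, or the point mass at $\tau$ if $\bar\nu=0$. In either case $\nu'$ has mean $\tau$.

\textbf{A bound for every fair bet.} Let $\phi\ge-1/2$ be a bounded measurable function with $\int\phi\,d\nu'=0$, and put $z=\sup_x|\phi(x)|$. Then $\int\phi\,d\bar\nu=0$. By the second identity in \eqref{eq:kkt},
\[
\E\frac\phi{1+\theta}=-(\alpha+\gamma)\phi(x_0)+\E\frac{(1-\xi)\phi}{1+\theta}\le\alpha z+\frac\gamma2+z(2\kappa u-\alpha)=\frac\gamma2+2\kappa uz.
\]
Concavity of the logarithm and the third identity now give
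\begin{equation}\label{eq:fair}
\E\log(1+\phi)\le\E\log(1+\theta)+\E\frac{\phi-\theta}{1+\theta}\le J-\kappa u^2+2\kappa uz\le J+\kappa z^2.
\end{equation}

\textbf{Every mechanism yields a fair bet.} Let $P=Q\nu$, $P'=Q\nu'$, $f=dP/dP'\in[e^{-\epsilon},e^\epsilon]$ and $I=\KL{P}{P'}$. Define
\[
\psi(x)=\int\sqrt f\,dQ_x,\qquad A=\int\sqrt f\,dP'=\int\psi\,d\nu'\le1,\qquad\phi=\frac{\psi-A}4.
\]
Then $\phi\ge-1/4$ and $\int\phi\,d\nu'=0$. Two applications of Jensen's inequality give
\[
\E\log(1+\phi)\ge\E\log\frac{3+\psi}4\ge\frac14\E\log\psi\ge\frac14\int\log\sqrt f\,dP=\frac I8.
\]
Jensen's inequality also gives $A=\int f^{-1/2}dP\ge e^{-I/2}$, so $1-A^2\le I$. By Cauchy--Schwarz and \eqref{eq:chi}, for every $x$,
\[
(\psi(x)-A)^2=\Big(\int(\sqrt f-A)\Big(\frac{dQ_x}{dP'}-1\Big)dP'\Big)^2\le\frac{1-A^2}\kappa\le\frac I\kappa.
\]
Hence $\kappa z^2\le I/16$. Now \eqref{eq:fair} yields $I/8\le J+I/16$, that is, $I\le16J$.
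\end{proof}

To prove the theorem, fix $i$ and $p\in(0,1)$, and replace arm $i$ by $\nu_i''=(1-p)\nu_i'+p\delta_{x_0}$. Its mean lies strictly on the other side of $\tau$. Since $Q\nu_i''\ge(1-p)Q\nu_i'$,
\[
\KL{Q\nu_i}{Q\nu_i''}\le16J_i-\log(1-p).
\]
Apply \eqref{eq:com} to the event that the algorithm returns the correct set for $\bnu$. Using $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$ \citep{kaufmann16}, we get
\[
\big(16J_i-\log(1-p)\big)\,\E_{\bnu}N_i\ge\log\frac1{2.4\delta}.
\]
Let $p\to0$, divide by $16J_i$, and sum over $i$. \qed

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\textbf{Part (a).} An arm with mean $\mu$ produces a bit with mean $p(\mu)=\frac12+(\mu-\frac12)/\sqrt{1+4\kappa}$. Bounding KL by $\chi^2$,
\[
\mathrm{kl}(p(\mu_i),p(\tau))\le\frac{(p(\mu_i)-p(\tau))^2}{p(\tau)(1-p(\tau))}=\frac{\Delta_i^2}{\tau(1-\tau)+\kappa}.
\]
Apply \eqref{eq:com} as in Appendix~\ref{app:FClow}, with alternatives whose means approach $\tau$ from the other side.

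\textbf{Part (b).} For $1\le j\le2^q$, let $x_j=4^j\tau\le1$ and $\Phi_j=dQ_{x_j}/dQ_0\in[1/e,e]$, viewed as an element of $L^2(Q_0)$. Write $\Phi_I$ for the average of the $\Phi_j$ over a set $I$ of indices.

Choose an index uniformly at random. The averages over the successive dyadic blocks containing it form a martingale with $q$ orthogonal increments, whose expected squared norms sum to at most $e^2$. Hence some block has a lower half $I_0$ and an upper half $I_1$ with
\[
\|\Phi_{I_0}-\Phi_{I_1}\|^2\le4e^2/q.
\]
Put $p=\frac12\,4^{-\max I_0}$. Let $\nu$ place mass $1-p$ at $0$ and spread mass $p$ uniformly over $\{x_j:j\in I_1\}$. Define $\nu'$ in the same way from $I_0$. Their means are at least $2\tau$ and at most $\tau/2$, respectively. Since $Q\nu'\ge Q_0/e$,
\[
\KL{Q\nu}{Q\nu'}\le\chi^2(Q\nu\,\|\,Q\nu')\le ep^2\|\Phi_{I_0}-\Phi_{I_1}\|^2\le4e^3p^2/q.
\]
Under $\nu$, we have $W=-1$ with probability $1-p$, and $W\ge2/p-1$ otherwise. Take $u=p/8$ and $\lambda=u/(2/p-1)$ in \eqref{eq:J}. Then $\theta=\min\{\lambda W,u\}$ has $\E\theta=\lambda\ge up/2$ and $|\theta|\le u$. As $\kappa<1$,
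\[
J\ge up/2-2u^2=p^2/32.
\]
Therefore $\KL{Q\nu}{Q\nu'}\le128e^3J/q$, and \eqref{eq:com} gives the claim. \qed

\end{document}
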